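# A Nearly Sharp Gap Condition for Weak Convergence of Successive Projections onto Finitely Many Convex Sets

Claude

*Autonomous unpublished manuscript*

We study how long a sequential algorithm may ignore one of its constraints. For relaxed projections onto $m$ intersecting closed convex sets in a Hilbert space, with parameters in $(0,1]$ bounded away from zero, we prove weak convergence whenever every set is used within $O((\log n)^{1+1/m})$ steps of each time $n$. For all large $m$ and every constant parameter in $(0,1]$, we give infinite-dimensional examples in which the exponent $1+c(\log m)/m$ does not suffice. Thus $1$ is the largest exponent valid for every number of sets, although each fixed number allows more. Both results rest on nearly matching bounds for the distance that $N$ projections onto $m$ sets can travel.

## 1. Introduction

Throughout, $C_1,\dots,C_m$ are nonempty closed convex subsets of a real Hilbert space $H$. We consider the problem of finding

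$$x\in\Gamma:=C_1\cap\dots\cap C_m. \tag{1}$$

This is the basic common solution problem: $C_i$ is both the fixed point set of the pseudocontraction $\mathrm{proj}_{C_i}$ and the solution set of a variational inequality with zero operator. For a pseudocontraction $T$ and a quasimonotone operator $f$, Yin, Wu and Wen [1] alternate an Ishikawa step with a Tseng step:

$$\begin{cases}v_n=(1-\alpha_n)u_n+\alpha_nT[(1-\varpi_n)u_n+\varpi_nT(u_n)],\\ w_n=\mathrm{proj}_C[v_n-\varsigma_nf(v_n)],\\ u_{n+1}=(1-\zeta_n)v_n+\zeta_nw_n+\zeta_n\varsigma_n[f(v_n)-f(w_n)].\end{cases} \tag{2}$$

When $T$ is a projection and $f=0$, both steps are relaxed projections.

The analysis of such schemes uses the fact that all constraints are visited at nearby times, so that a weak cluster point inherits all of them. With many constraints, one wants to know how far this requirement can be weakened. The question is already difficult for (1).

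Weak convergence for the cyclic order is due to Bregman [2], and it persists when the gaps between uses of each set are bounded [3, 4]. For exact projections, it is enough to use each set infinitely often if the sets are subspaces (Amemiya and Ando [5]) or if $m\le3$ (Dye and Reich [6], after Bruck [7]). Whether this holds for all finite families of convex sets is a long-standing question; see Borodin and Kopecká [8]. Tseng [9] allowed growing gaps and obtained a weak cluster point in $\Gamma$, which falls short of convergence of the whole sequence.

A related question concerns finite runs. The Cauchy–Schwarz inequality gives

$$\|u_N-u_0\|^2\le N\sum_{n<N}\|u_{n+1}-u_n\|^2, \tag{3}$$

and equality is attained by projections onto $N$ different half-spaces. For fixed $m$, the examples of norm divergence of Hundal [10], Paszkiewicz [11], and Kopecká and Müller [12] show that the factor $N$ cannot be replaced by a constant. We know of no earlier polynomial lower bound for fixed $m$.

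Our purpose is to locate the critical exponent in both questions. The factor $N$ in (3) can be lowered to $O(N^{1-2/(m+1)})$, and gaps $O((\log n)^{1+1/m})$ guarantee weak convergence when $\Gamma\neq\emptyset$. For large $m$, the factor can reach $N^{1-c(\log m)/m}$, and gaps $O((\log n)^{1+c(\log m)/m})$ permit weak divergence in infinite dimensions. In particular, an unrestricted order does not suffice. In each question, the distance of the critical exponent from $1$ is determined up to a factor $O(\log m)$. The positive results concern relaxed projections, and we do not claim them for the general operators in (2).

The main new tool is a recursive construction that uses a fixed number of auxiliary sets to split one projection into $N$ steps of relative length almost $1/N$. Several supporting ideas are borrowed. Comparison with another iterate is used by Sakai [13] and by Shamir and Zhang [14]. Following a curve by alternating with a hyperplane goes back to Hundal [10]; see also [15]. Transport along orthonormal vectors by alternating direct sums comes from [11, 12]. The rotation in Lemma 8 is Pancharatnam's geometric phase [16].

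## 2. Preliminaries

The projection $p=\mathrm{proj}_C[x]$ is the point of $C$ characterized by

$$\langle x-p,\,y-p\rangle\le0,\quad\forall y\in C. \tag{4}$$

Fix $\zeta\in(0,1]$ and put $R_C=(1-\zeta)I+\zeta\,\mathrm{proj}_C$. This map is nonexpansive, and

$$R_C^tx=p+(1-\zeta)^t(x-p),\quad t\ge1. \tag{5}$$

It acts coordinatewise on orthogonal products and is positively homogeneous when $C$ is a cone. If $C$ is invariant under translations by a closed subspace, then $R_C$ preserves the component in that subspace.

A *word* is a finite list of letters, each naming a set. It acts by applying the maps $R_C$ from left to right, unless exact projections are specified. A word *takes $x$ to $y$ with error $\varepsilon$* if the image of $x$ is within $\varepsilon$ of $y$. By nonexpansiveness, errors add when words are concatenated. Euclidean spaces are finite-dimensional.

**Lemma 1** (see [4]). *If $\|u_n-y\|$ is nonincreasing for every $y\in\Gamma\ne\emptyset$ and all weak cluster points of $\{u_n\}$ lie in $\Gamma$, then $\{u_n\}$ converges weakly to a point of $\Gamma$.*

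**Lemma 2** (Hardy's inequality [17]). *For $l_j\ge0$,*
$$\sum_{j\ge0}\Big(\frac{l_0+\dots+l_j}{j+1}\Big)^2\le4\sum_{j\ge0}l_j^2 .$$

## 3. Main Results

We work with a control sequence $i(n)\in\{1,\dots,m\}$, parameters $\zeta_n$, and the following conditions.

(C1): $\zeta\le\zeta_n\le1$ for all $n$.

(C2): $\Gamma\ne\emptyset$.

(C3$_\gamma$): there is $A>0$ such that, for all large $n$, every index occurs among $i(n),\dots,i(n+\lfloor A(\log n)^\gamma\rfloor)$.

**Algorithm 1.** Choose $u_0\in H$. For $n=0,1,\dots$, compute

$$u_{n+1}=(1-\zeta_n)u_n+\zeta_n\,\mathrm{proj}_{C_{i(n)}}[u_n]. \tag{6}$$

We write $\delta_n=\|u_{n+1}-u_n\|$ and $\rho_n=\max_i\mathrm{dist}(u_n,C_i)$.

**Theorem 1.** *Under (C1), there is a constant $A_m$, depending only on $m$ and $\zeta$, such that for every control and every $N\geq1$,*

$$\mathrm{diam}\{u_0,\dots,u_N\}^2\le A_mN^{(m-1)/(m+1)}\sum_{n<N}\delta_n^2. \tag{7}$$

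**Theorem 2.** *Assume (C1), (C2), and (C3$_\gamma$) with $\gamma=1+1/m$. Then $\rho_n\to0$, and $\{u_n\}$ converges weakly to a point of $\Gamma$.*

**Theorem 3.** *There are absolute constants $c$ and $m_0$ such that the following hold for every $m\ge m_0$ and every constant parameter $\zeta_n\equiv\zeta\in(0,1]$.*

*(i) For infinitely many $N$, there are $m$ closed convex cones in a Euclidean space and a run of Algorithm 1 with*
$$\|u_N-u_0\|^2\ge N^{1-c(\log m)/m}\sum_{n<N}\delta_n^2>0 .$$

*(ii) If $\dim H=\infty$, there are $m$ sets satisfying (C2), a control satisfying (C3$_\gamma$) with $\gamma=1+c(\log m)/m$, and a point $u_0$ such that $\{u_n\}$ does not converge weakly.*

### 3.1. Convergence

**Lemma 3.** *Assume (C1).*

*(i) If $y\in C_{i(n)}$, then $\|u_{n+1}-y\|^2\le\|u_n-y\|^2-\delta_n^2$.*

*(ii) If $n\ge s$, then $\|u_n-u_s\|^2\le2\rho_s\sum_{j=s}^{n-1}\delta_j$.*

*(iii) If the steps $s,\dots,t-1$ use every index, then $\rho_s\le(2/\zeta)\,\mathrm{diam}\{u_s,\dots,u_t\}$.*

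*Proof.* By (4) and (6),
$$\langle u_{n+1}-u_n,\,y-u_{n+1}\rangle\ge0,\quad\forall y\in C_{i(n)},$$
which gives (i). Taking $y=\mathrm{proj}_{C_{i(n)}}[u_s]$, we get $\langle u_{n+1}-u_n,u_{n+1}-u_s\rangle\le\rho_s\delta_n$. Hence $\|u_{n+1}-u_s\|^2\le\|u_n-u_s\|^2+2\rho_s\delta_n$, and summation gives (ii). Part (iii) follows from $\mathrm{dist}(u_n,C_{i(n)})\le\delta_n/\zeta$. □

*Proof of Theorem 1.* We use induction on the number of sets. Here $\lesssim$ hides constants depending on $m$ and $\zeta$. For one set, the run lies on a segment of length at most $\delta_0/\zeta$.

Assume (7) for $m$ sets and put $\theta=(m-1)/(m+1)$. Consider a run with $m+1$ sets, and let $\mathcal E=\sum_{n<N}\delta_n^2$. Cut the run into consecutive windows, each the shortest one that uses all indices; the last window may be incomplete. Suppose that window $j$ has $N_j$ steps, whose squared lengths sum to $e_j$. Apart from its final step it uses at most $m$ sets, so its squared diameter is $\lesssim N_j^\theta e_j$.

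Put $F=\lceil N^{(1-\theta)/(3-\theta)}\rceil$. By the Cauchy–Schwarz inequality and concavity, the union of the first $F$ windows, or of all windows if there are fewer, has squared diameter

$$\lesssim F^{1-\theta}N^\theta\mathcal E. \tag{8}$$

Suppose that there are more than $F$ windows. Hölder's inequality gives
$$\sum_{j\le F}(N_j^\theta e_j)^{1/(1+\theta)}\le(N^\theta\mathcal E)^{1/(1+\theta)} .$$
By Lemma 3(iii), one of the first $F$ windows therefore starts at a time $s$ with $\rho_s^2\lesssim N^\theta\mathcal E/F^{1+\theta}$. For $s\le n\le N$, Lemma 3(ii) yields

$$\|u_n-u_s\|^2\le2\rho_s\sqrt{N\mathcal E}\lesssim(N/F)^{(1+\theta)/2}\mathcal E. \tag{9}$$

Both (8) and (9) are $\lesssim N^{(1+\theta)/(3-\theta)}\mathcal E=N^{m/(m+2)}\mathcal E$. This is (7) for $m+1$ sets. □

*Proof of Theorem 2.* By Lemma 3(i), the distance to each point of $\Gamma$ is nonincreasing and $\sum\delta_n^2<\infty$. Suppose that $\rho_N\ge\varepsilon>0$ for infinitely many $N$. For a large such $N$, put
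$$M=\lfloor A(\log N)^{1+1/m}\rfloor+1,\qquad J=\lfloor N/(2M)\rfloor,\qquad s_j=N-jM\quad(0\le j<J).$$
The $M$ steps starting at $s_j$ use all indices. Let $l_j$ be the sum of their lengths and $e_j$ the sum of their squared lengths. By the Cauchy–Schwarz inequality, Theorem 1 and Lemma 3(iii),

$$l_j^2\le Me_j,\qquad\rho_{s_j}^2\lesssim M^{(m-1)/(m+1)}e_j. \tag{10}$$

Lemma 3(iii) also gives $\mathrm{diam}\{u_N,\dots,u_{N+M}\}\ge\zeta\varepsilon/2$. So, for each $j$, one of these points is at least $\zeta\varepsilon/4$ from $u_{s_j}$. Lemma 3(ii) now gives
$$\zeta^2\varepsilon^2/32\le\rho_{s_j}(l_0+\dots+l_j).$$
Divide by $j+1$ and sum. The Cauchy–Schwarz inequality, Lemma 2 and (10) imply

$$\frac{\zeta^2\varepsilon^2}{32}\log J\le2\Big(\sum_j\rho_{s_j}^2\Big)^{1/2}\Big(\sum_jl_j^2\Big)^{1/2}\lesssim M^{m/(m+1)}\sum_{n\ge N/2}\delta_n^2=o(\log N).$$

This contradicts $\log J\sim\log N$. Hence $\rho_n\to0$. Distances to convex sets are weakly lower semicontinuous, so Lemma 1 applies. □

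### 3.2. Splitting a Projection into Short Steps

In Definition 1 and Lemmas 4 and 5, all projections are exact.

**Definition 1.** A *press of type $(q,P,G)$* on a Euclidean space $X$ consists of:

- a Euclidean space $Z$ and a nonempty convex set $S\subset X\oplus Z$;
- $q$ nonempty closed convex *auxiliary sets* in $X\oplus Z$, invariant under translations by $X$;
- a word of length at most $P$ in the auxiliary letters and one further letter $\star$.

The following is required for every nonempty closed convex $C\subset X$ and every $x\in X$ with $\mathrm{dist}(x,C)\le1$. If $\star$ is read as $\overline{C+S}$, then the word takes $(x,0)$ exactly to $(\mathrm{proj}_C[x],0)$, and each step has length at most $1/G$.

A type is *attainable* if such a press exists on every $X$. Multiplying $S$ and the auxiliary sets by $h>0$ gives a press *at scale $h$*, which handles distances up to $h$ by steps of length at most $h/G$.

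**Lemma 4.** *For each integer $n\ge2$, the type $(n+2,4n,n/2)$ is attainable.*

*Proof.* Let $Z=\mathbb R$ and $S=\{(x,z):\|x\|\le1+z\}$, so that $C+S=\{\mathrm{dist}(x,C)\le1+z\}$. Letter $j$ names the hyperplane $\{z=-j/n\}$, for $0\le j\le n+1$. We use the word
$$1,\star,2,\star,\dots,n+1,\star,\ n-1,n-2,\dots,0,$$
whose length is $3n+2$.

Write $t$ for the distance of the $X$-component from $C$, and $h=1+z$. By (4), the letter $\star$ moves the $X$-component straight toward $\mathrm{proj}_C[x]$, and acts on $(t,h)$ as the projection onto the planar cone $\{|t|\le h\}$.

For $j\le n$, we claim that after the pair $j,\star$,
$$t\le h,\qquad 1-j/n\le h\le1-(j-1)/n .$$
This holds initially, with $j=0$. The next letter lowers $h$ by at most $2/n$, after which $t-h\le2/n$. Then $\star$ raises $h$ by at most $1/n$, in a step of length at most $\sqrt2/n$. This proves the claim.

After letter $n+1$ we have $h=-1/n$ and $t\le1/n$, so the last $\star$ sends $(t,h)$ to $(0,0)$. These two steps also have length at most $2/n$. The remaining letters return $z$ to $0$ in steps of length $1/n$. □

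The next lemma is the central step. It nests $d$ presses while paying only for the logarithm of the number of sets in each.

**Lemma 5.** *Let $(q,P,G)$ be attainable, and let $b,d$ be positive integers with $q\le2^b$. Put $P_1=(2b+1)P$. Then*

$$\big(d(4b+1),\ (b+1)P_1^d,\ G^d/P_1\big) \tag{11}$$

*is attainable.*

*Proof. Step 1: addresses.* Write the auxiliary sets of a given press as $X\times B_a$, $1\le a\le q$. The $Z$-component stays in the ball of radius $P/G$ about $0$. We may therefore intersect each $B_a$ with that ball, replacing unused sets by $\{0\}$. The auxiliary sets then have mutual Hausdorff distances at most $2P/G$.

Choose distinct $v_a\in\{0,1\}^b$. Add an *address* coordinate $\tau\in\mathbb R^b$, and multiply $S$ and the old auxiliary sets by $\mathbb R^b$ in the Cartesian sense. Add the $2b$ hyperplanes $\{\tau_l=0\}$ and $\{\tau_l=1/G\}$. Before each old auxiliary letter $a$, insert $b$ letters that set $\tau=v_a/G$. At the end, reset $\tau$ to $0$. The result is a press of type $(q+2b,P_1,G)$.

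*Step 2: nesting.* Put $X_0=X$. For $j=1,\dots,d$, take a press as in Step 1 on $X_{j-1}$, at scale $G^{1-j}$. Denote its total space by $X_j$, its set $S$ by $S_j$, and its address by $\tau^j$.

Start from the word of the first press. To pass from level $j-1$ to level $j$, replace every letter, naming a set $D$, by the word of the $j$th press with $\star=\overline{D+S_j}$. This is allowed because the length of an exact projection step is the distance to the set. By induction, the final word has length at most $P_1^d$ and takes $(x,0)$ to $(\mathrm{proj}_C[x],0)$ by steps of length at most $G^{-d}$.

The original letter $\star$ now names $\overline{C+S_1+\dots+S_d}$. An auxiliary set $D$ introduced at level $j$ has become $\overline{D+S_{j+1}+\dots+S_d}$, which is invariant under $X_{j-1}$. Let $D_{j,a}$, $1\le a\le q$, be the final forms of the old auxiliary sets of level $j$. They have two properties.

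(a) They are invariant under translations in $\tau^j$, and their mutual Hausdorff distances are at most $2PG^{-j}$. Both facts are preserved when a common set is added and closures are taken.

(b) Whenever $D_{j,a}$ is used, $\tau^j=G^{-j}v_a$. Indeed, this use lies in the subword replacing one occurrence of $a$ at level $j$. The address is correct when the subword begins. The subword contains only $D_{j,a}$ and sets of later levels, all invariant under translations in $\tau^j$.

*Step 3: merging.* For each $j$, we replace the $q$ sets $D_{j,a}$ by the single set
$$D_j=\overline{\mathrm{conv}}\bigcup_a\big(D_{j,a}\cap\{\tau^j=G^{-j}v_a\}\big)$$
and the $2b$ hyperplanes $\{\tau^j_l=-h\}$ and $\{\tau^j_l=G^{-j}+h\}$, where $h=2PG^{-d}$.

Consider a step from $u$ to $p=\mathrm{proj}_{D_{j,a}}[u]$. Let $\sigma=2v_a-(1,\dots,1)$, regarded as a vector in the space of $\tau^j$. By (b), projections onto $b$ of the new hyperplanes take $u$ to $u+h\sigma$. We claim that

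$$\mathrm{proj}_{D_j}[u+h\sigma]=p. \tag{12}$$

By (a) and (b), $p\in D_j$. Let $y\in D_{j,a'}$ have address $G^{-j}v_{a'}$. If $a'=a$, then $\langle u+h\sigma-p,y-p\rangle\le0$ by (4). If $a'\ne a$, then $\langle\sigma,y-p\rangle\le-G^{-j}$, while $y$ is within $2PG^{-j}$ of $D_{j,a}$. Thus
$$\langle u+h\sigma-p,\,y-p\rangle\le G^{-d}\cdot2PG^{-j}-hG^{-j}=0 .$$
This proves (12).

Each use of $D_{j,a}$ is therefore reproduced exactly by $b+1$ steps, each of length at most $G^{-d}+h\sqrt b\le P_1G^{-d}$. Every level now has $4b+1$ auxiliary sets. They are invariant under $X$ and independent of $C$, so (11) follows. □

From now on, $m\ge m_0:=204800$, and $k\ge8$ is the largest integer with $100k2^k\le m$. We put
$$K=2^k,\qquad m_1=K(8k+1)+1,\qquad\beta=3/K .$$
Then

$$12m_1+5\le m,\qquad 1/K\le225(\log_2m)/m. \tag{13}$$

**Lemma 6.** *For infinitely many $N$, there are $m_1$ closed convex sets $B_i$ in a Euclidean space and a run $z_n=R_{B_{i(n)}}z_{n-1}$, $1\le n\le N$, using every set, such that*
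$$z_0=0,\qquad\|z_N\|=1,\qquad\mathrm{dist}(z_{n-1},B_{i(n)})\le N^{\beta-1}.$$

*Proof.* Let $J\ge k$. Start from Lemma 4 with $n=2^J$, and apply Lemma 5 with $(d,b)=(2^t,2t)$ for $t=J,J-1,\dots,k$, in this order. The hypothesis $q\le2^b$ holds each time, since $2^J+2\le4^J$ and $2^t(8t+1)\le4^{t-1}$ for $t\ge9$. We end with $m_1-1$ auxiliary sets, whatever $J$ is.

Put $p=\log_2P$, $g=\log_2G$ and $a=\log_2(4J+1)$. By (11), one application allows us to replace $(p,g)$ by
$$\big(d(p+2a),\ dg-p-a\big).$$
So $p$ at least doubles, and the ratio $g/p\le1$ drops by at most $1/d+3a/p$. Initially $(p,g)=(J+2,J-1)$. The final type therefore satisfies
$$\frac gp\ge1-\frac2K-\frac{3+6a}{J+2}.$$
As $J\to\infty$, we obtain $P\to\infty$ and $G\ge P^{1-2/K-o(1)}$.

Apply this press with $X=\mathbb R$, $C=\{1\}$ and $x=0$. Replace unused sets by the whole space and append their letters. This gives $P'\le P+m_1$ exact steps from $0$ to a unit vector.

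Now replace each projection by $t=O_\zeta(\log P)$ relaxed ones, where $(1-\zeta)^tP'\le1$. By (5), the accumulated error is at most $1/G$. Hence the distance to the set in use is always at most $2/G$. Rescale by a factor at most $2$ so that the last point has norm $1$. With $N=tP'$, we have $4/G\le N^{\beta-1}$ for large $J$, and $N\ge G/4\to\infty$. □

For $N$ as in Lemma 6, set
$$\ell=N^\beta,\qquad\eta=N^{2\beta-1}.$$
The constants implied by $O(\cdot)$ in the next two lemmas are absolute.

**Lemma 7.** *There are a Euclidean space $Z$ and a word of length $N$, using all of $m_1$ letters, with the following property. For each $0<r\le1/\ell$, the letters can be read as closed convex cones in $\mathbb R^2\oplus Z$, each within $r\ell$ of $(1,0,0)$, so that the word takes $(1,0,0)$ to $(\cos r,\sin r,0)$ with error $O(r^2\eta+r^3\ell^3)$.*

*Proof.* In Lemma 6, put $p_n=\mathrm{proj}_{B_{i(n)}}[z_{n-1}]$ and $d_n=p_n-z_{n-1}$. Then $\sum\|d_n\|\le\ell$ and $\sum\|d_n\|^2\le\eta$, and all $z_n,p_n$ have norm at most $\ell$. Define
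$$\Omega_i=\overline{\{t(1,rz):t\ge0,\ z\in B_i\}},\qquad\Phi(z)=\big(1-\tfrac12r^2\|z\|^2\big)(1,rz).$$
Each $\Omega_i$ contains some $(1,rp_n)$, which gives the distance bound.

Let $w_n=(-r^2\langle d_n,p_n\rangle,\ rd_n)$. For $z\in B_{i(n)}$,
$$\langle w_n,(1,rz)\rangle=r^2\langle d_n,z-p_n\rangle\ge0,$$
with equality at $z=p_n$. Thus the projection of $\Phi(p_n)-w_n$ onto $\Omega_{i(n)}$ is $\Phi(p_n)$. Moreover,
$$\Phi(z_{n-1})-\Phi(p_n)+w_n=\Big(-\tfrac12r^2\|d_n\|^2,\ \tfrac12r^3\big(\|p_n\|^2p_n-\|z_{n-1}\|^2z_{n-1}\big)\Big).$$
So the exact projection takes $\Phi(z_{n-1})$ to $\Phi(p_n)$ with error $O(r^2\|d_n\|^2+r^3\ell^2\|d_n\|)$. The second derivative of $\Phi$ is $O(r^2)$ on the ball of radius $\ell$. Hence the relaxed projection takes $\Phi(z_{n-1})$ to $\Phi(z_n)$ with an error of the same order.

Sum over $n$, and note that $\Phi(z_N)=(\cos r,(\sin r)z_N)+O(r^3)$. It remains to take $Z=z_N^\perp$. □

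*Proof of Theorem 3(i).* Use Lemma 7 with $r=\eta/\ell^3$, adding copies of the whole space to obtain $m$ cones. The run starts at a unit vector and ends within $O(r^2\eta)$ of a unit vector at angle $r$ from it. For large $N$, we get $\|u_N-u_0\|\ge r/2$. Lemma 3(i) with $y=0$ gives $\sum\delta_n^2\le1-\|u_N\|^2=O(r^2\eta)$. Since $1/\eta=N^{1-6/K}$, the required ratio is at least $N^{1-7/K}$ for large $N$. Now apply (13). □

### 3.3. Waiting for an Exponentially Long Time

The divergent run will alternate between excursions, which ignore some sets, and waiting periods, which make the time $n$ large enough for the next excursion to be allowed. By Lemma 3(i), a run can never leave a point of $\Gamma$. We therefore wait very close to every set and then move away through many scales.

Regard $\mathbb C$ as a real plane, and let $\Lambda=\{\lambda:\mathrm{Re}\,\lambda\ge0,\ \mathrm{Im}\,\lambda\ge0,\ |\lambda|\le1\}$.

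**Lemma 8.** *There are words $F$ and $B$ of length $3N$, together using all of $6m_1$ letters, with the following property. For each $0<\varphi\le1/(8\ell^2)$, the letters can be read as closed convex cones in a Euclidean space containing $\mathbb C$, each within $O(\ell\sqrt\varphi)$ of the point $1$. For all $\lambda\in\Lambda$, the word $F$ then takes $\lambda$ to $e^{\mathrm i\varphi}\lambda$, and $B$ takes $e^{\mathrm i\varphi}\lambda$ to $\lambda$, with error $O(\varphi\eta+\varphi^{3/2}\ell^3)$.*

*Proof.* Define $r\in(0,\pi/4)$ by $\tan^2r=\tan\varphi$, so that $r\le\sqrt{2\varphi}\le1/(2\ell)$. In $\mathbb C^2$, put
$$w_0=(1,0),\quad w_1=(\cos r,\sin r),\quad w_2=e^{\mathrm i\varphi}(\cos r,-\mathrm i\sin r),\quad w_3=e^{\mathrm i\varphi}w_0,$$
and identify $\mathbb C$ with $\mathbb Cw_0$. The Hermitian products of consecutive vectors are $\cos r$, $(\cos^4r+\sin^4r)^{1/2}$ and $\cos r$. They are real, and the corresponding angles lie in $(0,2r]$. In particular, the real plane $\Pi_j$ spanned by $w_j,w_{j+1}$ is orthogonal to $\mathrm i\Pi_j$.

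Write $\mathbb C^2\oplus Z\oplus Z=(\Pi_j\oplus Z)\oplus(\mathrm i\Pi_j\oplus Z)$. Apply Lemma 7 in both summands and take products of the cones. By positive homogeneity, we get $m_1$ cones whose word takes $\lambda w_j$ to $\lambda w_{j+1}$ for all $\lambda\in\Lambda$, with the stated error. Another $m_1$ cones give the opposite direction.

Let $F$ consist of the three forward words and $B$ of the three backward words. The distance bound holds because $\|w_j-w_0\|=O(r)$. □

**Lemma 9.** *Let $\varepsilon>0$ and $T\ge1$. There are orthonormal vectors $e_0,\dots,e_L$, $L\geq2$, and $12m_1$ closed convex cones in a Euclidean space, words $V,U$ in these letters and $m-12m_1$ extra letters, and an integer $M$, such that:*

*(i) $VU$ takes $e_L$ to $e_0$ with error $\varepsilon$, provided the extra sets contain the cone generated by $e_1,\dots,e_L$;*

*(ii) $V$ repeats the list of all $m$ letters, and any $M$ consecutive letters of $U$ include all $m$ letters;*

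*(iii) $M+T+2m\le(\log(|V|-m))^{1+25/K}$, where $|V|$ is the length of $V$.*

*The extra sets may lie in a larger Hilbert space.*

*Proof.* Let $0<\sigma\le1/3$, take a large $N$ from Lemma 6, and put
$$L=\lfloor\sigma/\eta\rfloor,\qquad n_0=\lceil\ell^6/\sigma^2\rceil,\qquad\varphi_j=\frac{\pi}{2^{j+1}n_0}\quad(1\le j\le L).$$
Let *block $j$* be a copy of Lemma 8 with angle $\varphi_j$, in which $1$ and $\mathrm i$ are identified with $e_j$ and $e_{j-1}$. All its other directions are new. Blocks of equal parity are mutually orthogonal. Taking products over the blocks of one parity, with the remaining directions unconstrained, gives $6m_1$ cones for each parity.

The word $U$ consists of stages $j=L,L-1,\dots,1$. Stage $j$ repeats the following *sweep* $2^jn_0$ times:

1. Apply $FBF$ in the letters with the parity of $j$.
2. Apply $FB$ in the letters of the other parity.
3. If $j\ge2$, apply each extra letter once.

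Consider a unit vector in the positive quadrant spanned by $e_j,e_{j-1}$. Up to errors, part 1 rotates it by $\varphi_j$ toward $e_{j-1}$. In part 2, only blocks $j\pm1$ can have nonzero inputs. These inputs lie in $\Lambda$, and $FB$ restores them. Part 3 fixes the vector. Since $\varphi_{j\pm1}\le2\varphi_j$, one sweep has error $O(\varphi_j\eta+\varphi_j^{3/2}\ell^3)$.

Stage $j$ therefore takes $e_j$ to $e_{j-1}$ with error $O(\eta+\ell^3\sqrt{\varphi_j})$. So $U$ takes $e_L$ to $e_0$ with error
$$O\big(L\eta+\ell^3/\sqrt{n_0}\big)=O(\sigma).$$

Let $V$ repeat the list of all letters $\lfloor2^{L/2}\rfloor$ times. Only block $L$ involves $e_L$, so every set is within $O(\ell\sqrt{\varphi_L})$ of $e_L$. Thus $V$ takes $e_L$ to itself with error $O(m\sigma)$. Fixing $\sigma$ small enough gives (i).

Part (ii) holds with $M=30Nn_0+2(15N+m)$, which is at least the length of stage 1 plus two sweeps. As $N\to\infty$, we have $M=O_{\sigma,m}(N^{1+18/K})$, whereas $\log(|V|-m)$ is at least a positive multiple of $N^{1-6/K}$. Since $K\ge256$,
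$$(1-6/K)(1+25/K)>1+18/K .$$
Hence (iii) holds for large $N$. □

### 3.4. Weak Divergence

We first construct the path that the excursions will follow.

**Lemma 10.** *A separable Hilbert space contains a sequence $a_0=0,a_1,\dots$ with $a_n\rightharpoonup0$ and $\|a_n\|$ strictly increasing to $1$, whose edges $[a_n,a_{n+1}]$ can be colored $0,1,2$ so that*

$$\langle a_{n+1}-a_n,\,y\rangle\ge0 \tag{14}$$

*for every $y$ on an edge of the same color as $[a_n,a_{n+1}]$.*

*Proof.* Translates of a Gaussian give unit vectors $g(t)\in L^2(\mathbb R)$ with $\langle g(s),g(t)\rangle=e^{-(s-t)^2}$ and $g(t)\rightharpoonup0$ as $t\to\infty$. Put $t_1=0$, $\kappa_1=1$, and
$$t_{j+1}=t_j+1/j,\quad\kappa_{j+1}=e^{3/j^2}\kappa_j,\quad p_j=\kappa_jg(t_j),\quad p_j'=e^{2/j^2}\kappa_jg(t_{j+1}).$$
The numbers $\kappa_j$ increase to a finite limit $\kappa$. For $t\ge t_j$, we have $(t-t_{j+1})^2\le(t-t_j)^2+j^{-2}$. Consequently,
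$$\mu_{jl}:=\min_{y\in[p_l,p_l']}\langle p_j'-p_j,y\rangle>0\quad\text{for }l\ge j .$$
With $p_0'=0$, the vector $p_j-p_{j-1}'$ is a positive multiple of $g(t_j)$. Hence
$$\mu_{jl}':=\min_{y\in[p_l,p_l']}\langle p_j-p_{j-1}',y\rangle>0\quad\text{for all }j,l .$$

In a separate complex Hilbert space, choose unit vectors $\xi_j$ whose Hermitian products, linear in the first variable, are $(\xi_j,\xi_l)=-\mathrm i\,4^{-j}$ for $l<j$. They exist because this Gram matrix is diagonally dominant. We regard that space as real. Let $\omega=e^{2\pi\mathrm i/3}$. For multiples $N_j$ of $3$, to be chosen, put $\varepsilon_j=N_j^{-2/3}$, $\varepsilon_0=0$, and
$$a_{j,s}=p_j+\frac s{N_j}(p_j'-p_j)+\varepsilon_j\omega^s\xi_j,\quad0\le s\le N_j .$$
List $0$ and then these points in lexicographic order. Give $[a_{j,s},a_{j,s+1}]$ the color $s\bmod3$, and give the edge entering $a_{j,0}$ the color $0$. Every nonzero endpoint of an edge of color $s$ is then some $a_{l,s'}$ with $s'\equiv s$ or $s+1\pmod3$.

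For these $s'$, the number $(\omega^{s+1}-\omega^s)\overline{\omega^{s'}}$ has imaginary part $\sqrt3/2$. Therefore
$$\langle a_{j,s+1}-a_{j,s},\,a_{l,s'}\rangle\ge\begin{cases}\frac{\sqrt3}2\,4^{-j}\varepsilon_j\varepsilon_l-2\kappa^2/N_j,&l<j,\\[2pt] \mu_{jl}/N_j-2\varepsilon_j\varepsilon_l,&l\ge j.\end{cases}$$
For the edge entering $a_{j,0}$, the corresponding inner product is at least
$$(\mu_{jl}'/2-\varepsilon_{j-1}\varepsilon_l)+(\mu_{jl}'/2-\varepsilon_j\varepsilon_l).$$

Choose $N_1<N_2<\cdots$ successively. We have $N_j\varepsilon_j\to\infty$ and $N_j\varepsilon_j^2\to0$ as $N_j\to\infty$. So each of the four differences above becomes nonnegative when the last-chosen $N$ occurring in it is large enough. Only finitely many conditions fall on each choice. This proves (14).

The sequence is bounded and weakly null. Consecutive points are distinct, so (14) with $y=a_n$ shows that the norms increase strictly. Rescaling completes the proof. □

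**Lemma 11.** *Let $x_1,x_2,\ldots:[0,1]\to H_0$ be $C^2$ curves with nonvanishing derivatives in the unit ball of a Hilbert space $H_0$, each carrying one of four colors. Let $Y\subset H_0$. Suppose that*

$$\langle x_j'(t),\,y-x_j(t)\rangle\ge0 \tag{15}$$

*whenever $y\in Y$, or $y\in x_j([t,1])$, or $y$ lies on a later curve of the same color. Then, for any $\varepsilon_j>0$, there are five closed convex sets in $H_0\oplus\mathbb R$ containing $Y$, and words in them taking $x_j(0)$ to $x_j(1)$ with error $\varepsilon_j$.*

*Proof.* By (5), it suffices to use exact projections and obtain error $\varepsilon_j/2$. Choose integers $N_j$ such that the tolerances $(1+\max\|x_j''\|)/N_j^2$ are nonincreasing and at most $\min\{1,\varepsilon_j/(6N_j)\}$. For $t=1/N_j,\dots,1$, consider the segment from $x_j(t)-x_j'(t)/N_j$ to $x_j(t)$. By Taylor's formula, it stays within the tolerance of the corresponding points of $x_j([t-1/N_j,t])$.

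Enumerate all segments in order as $I_1,I_2,\dots$. Let $I_n$ have terminal point $q_n$, unit direction $\nu_n$, and tolerance $\tau_n$. By (15), the function
$$\psi_n(y)=\langle\nu_n,q_n-y\rangle-\tau_n$$
is nonpositive on $Y$ and on later segments of the same color. It is at most $3$ on all segments. Put $s_1=1$ and $s_{n+1}=s_n\tau_n/6$. Our sets are $H_0\times\{0\}$ and, for each color,
$$\{(y,h):h\ge s_n\psi_n(y)\text{ for all }n\text{ of that color}\}. \tag{16}$$

Let $y\in I_n$ with $\psi_n(y)\ge\tau_n$. The projection of $(y,0)$ onto the half-space $\{h\ge s_n\psi_n\}$ is $(y',s_n\psi_n(y'))$, where $y'\in I_n$ and $\psi_n(y')=\psi_n(y)/(1+s_n^2)$. This point satisfies the earlier constraints in (16), since their right sides are nonpositive. It satisfies the later ones, since its height is at least $s_n\tau_n/2=3s_{n+1}$. It is therefore the projection onto the whole set (16).

Alternating this set with $H_0\times\{0\}$ moves along $I_n$ until $\psi_n<\tau_n$, that is, to within $2\tau_n$ of $q_n$. Including the Taylor error at its start, each segment contributes error at most $3\tau_n$. Summation proves the lemma. □

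*Proof of Theorem 3(ii).* Write $H=H_0\oplus\mathbb R$. In $H_0$, choose three mutually orthogonal objects: the space $H_1$ of Lemma 10, an orthonormal family $\{f_j,o_j,z_{j,n}\}$, and an infinite-dimensional closed subspace $W$. Put
$$\varepsilon_j=2^{-j}\|a_1\|/12,\qquad h_n=(\|a_{n+1}\|^2-\|a_n\|^2)^{1/2}.$$
Since $a_n\rightharpoonup0$ and $\|a_n\|\to1$, there are integers $1\le n_1<n_2<\cdots$ and orthonormal vectors $b_j\in H_1$ with $\|a_{n_j}-b_j\|\le\varepsilon_j$. The points
$$y_{j,n}=a_n+\sum_{l=n}^{n_j-1}h_lz_{j,l},\quad0\le n\le n_j,$$
all have norm $\|a_{n_j}\|$.

*Step 1: excursions.* Excursion $j$ consists of the following curves, in order.

1. The quarter circle from $o_j$ to $y_{j,0}/\|y_{j,0}\|$, with color $3$.
2. For each $n<n_j$, an arc from $y_{j,n}$ to $y_{j,n+1}$, with the color of $[a_n,a_{n+1}]$.
3. The quarter circle from $b_j$ to $f_{j+1}$, with color $3$.

To define the arc in item 2, let $v$ be the unit direction of $a_{n+1}-a_n$. The two endpoints differ only in their coordinates along $v$ and $z_{j,n}$. These coordinates are $(\langle a_n,v\rangle,h_n)$ and $(\langle a_{n+1},v\rangle,0)$. They have equal norms and lie in the closed first quadrant, by (14). We join them by the circular arc about the origin in that quadrant. Along this arc, the $H_1$-component stays on $[a_n,a_{n+1}]$, and the velocity is a nonnegative combination of $v$ and $-z_{j,n}$.

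We check (15) with $Y=W+\mathrm{cone}\{f_j:j\geq1\}$. Every curve has constant norm, so (15) reads $\langle x'(t),y\rangle\ge0$.

- For later points of the same curve, (15) holds because the curve is a circular arc of angle at most $\pi/2$.
- Distinct curves of color $3$ lie in orthogonal planes.
- For an arc in item 2, a point $y$ on a later curve of the same color has no $z_{j,n}$-component, and $\langle v,y\rangle\ge0$ by (14).
- Every velocity is orthogonal to $W$ and has nonnegative components along the $f_j$.

Lemma 11 now gives five sets containing $Y$ and a word for each curve. We choose the errors within excursion $j$ to sum to at most $\varepsilon_j$. The mismatches between items 1 and 2, and between items 2 and 3, are each at most $\varepsilon_j$. The concatenated word $E_j$ thus takes $o_j$ to $f_{j+1}$ with error $3\varepsilon_j$, and one of its prefixes takes $o_j$ to $y_{j,1}$ with at most this error. Let $T_j=|E_j|$.

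*Step 2: waiting periods.* Apply Lemma 9 with $(\varepsilon,T)=(\varepsilon_j,T_j)$, obtaining $V_j,U_j,M_j$. Embed its Euclidean space so that $e_L=f_j$, $e_0=o_j$, and the remaining directions occupy a new orthogonal part of $W$. These spaces are mutually orthogonal for different $j$.

Taking products of the cones over $j$, with all other directions unconstrained, gives $12m_1$ sets in $H$. By (13), we may take the extra sets to be the five sets of Step 1 together with copies of $H$. They contain $Y$, as Lemma 9(i) requires. All $m$ sets contain $0$, so (C2) holds.

Start at $u_0=f_1$ and use the control
$$V_1U_1E_1\,V_2U_2E_2\cdots .$$

*Step 3: gaps.* Suppose that time $n$ falls in $V_jU_jE_j$. If at least $m$ letters of $V_j$ remain, the next $m$ steps use every set. Otherwise $n\ge|V_j|-m$, and the next $M_j+T_j+2m$ letters contain either $M_j$ consecutive letters of $U_j$ or the first $m$ letters of $V_{j+1}$. By Lemma 9, (C3$_\gamma$) holds with $\gamma=1+25/K$. By (13), this is at most $1+c(\log m)/m$.

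*Step 4: divergence.* The total error is at most $\sum_j4\varepsilon_j=\|a_1\|/3$. So, for every $j$, the run comes this close to both $o_j$ and $y_{j,1}$. Since $\langle o_j,a_1\rangle=0$ and $\langle y_{j,1},a_1\rangle=\|a_1\|^2$,
$$\liminf_{n\to\infty}\langle u_n,a_1\rangle\le\tfrac13\|a_1\|^2<\tfrac23\|a_1\|^2\le\limsup_{n\to\infty}\langle u_n,a_1\rangle .$$
Hence $\{u_n\}$ does not converge weakly. □

Two consequences follow.

**Corollary 1.** *Let $\dim H=\infty$, $\zeta_n\equiv\zeta\in(0,1]$, and $\gamma>0$. Conditions (C2) and (C3$_\gamma$) guarantee weak convergence of Algorithm 1 for every finite number of sets if and only if $\gamma\le1$.*

*Proof.* Combine Theorem 2 with Theorem 3(ii) for large $m$. □

**Corollary 2.** *Let the indices $i(n)$ be independent and identically distributed, with each of the $m$ values having positive probability. Outside a single null set of controls, Algorithm 1 converges weakly for all Hilbert spaces, all initial points, and all parameters and sets satisfying (C1) and (C2), even if these are chosen after the control is known.*

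*Proof.* By the Borel–Cantelli lemma, (C3$_1$) holds almost surely. Apply Theorem 2. □

**Remark 1.** We do not know whether the factor $\log m$ in Theorem 3 can be removed. It comes from the binary addresses in Lemma 5. The constants $c$ and $m_0$ have not been optimized, and no sharpness is claimed for small $m$. For exact projections and $m\le3$, no bound on the gaps is needed [6].

## References

[1] T.-C. Yin, Y.-K. Wu, and C.-F. Wen, "An iterative algorithm for solving fixed point problems and quasimonotone variational inequalities," *Journal of Mathematics*, vol. 2022, Article ID 8644675, 2022.

[2] L. M. Bregman, "The method of successive projection for finding a common point of convex sets," *Soviet Mathematics Doklady*, vol. 6, pp. 688–692, 1965.

[3] F. E. Browder, "Convergence theorems for sequences of nonlinear operators in Banach spaces," *Mathematische Zeitschrift*, vol. 100, pp. 201–225, 1967.

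[4] H. H. Bauschke and J. M. Borwein, "On projection algorithms for solving convex feasibility problems," *SIAM Review*, vol. 38, pp. 367–426, 1996.

[5] I. Amemiya and T. Ando, "Convergence of random products of contractions in Hilbert space," *Acta Scientiarum Mathematicarum (Szeged)*, vol. 26, pp. 239–244, 1965.

[6] J. M. Dye and S. Reich, "Unrestricted iterations of nonexpansive mappings in Hilbert space," *Nonlinear Analysis*, vol. 18, pp. 199–207, 1992.

[7] R. E. Bruck, "Random products of contractions in metric and Banach spaces," *Journal of Mathematical Analysis and Applications*, vol. 88, pp. 319–332, 1982.

[8] P. A. Borodin and E. Kopecká, "Weak limits of consecutive projections and of greedy steps," *Proceedings of the Steklov Institute of Mathematics*, vol. 319, pp. 56–63, 2022.

[9] P. Tseng, "On the convergence of the products of firmly nonexpansive mappings," *SIAM Journal on Optimization*, vol. 2, pp. 425–434, 1992.

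[10] H. S. Hundal, "An alternating projection that does not converge in norm," *Nonlinear Analysis*, vol. 57, pp. 35–61, 2004.

[11] A. Paszkiewicz, "The Amemiya–Ando conjecture falls," arXiv:1203.3354, 2012.

[12] E. Kopecká and V. Müller, "A product of three projections," *Studia Mathematica*, vol. 223, pp. 175–186, 2014.

[13] M. Sakai, "Strong convergence of infinite products of orthogonal projections in Hilbert space," *Applicable Analysis*, vol. 59, pp. 109–120, 1995.

[14] O. Shamir and T. Zhang, "Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes," in *Proceedings of the 30th International Conference on Machine Learning*, pp. 71–79, 2013.

[15] E. Matoušková and S. Reich, "The Hundal example revisited," *Journal of Nonlinear and Convex Analysis*, vol. 4, pp. 411–427, 2003.

[16] S. Pancharatnam, "Generalized theory of interference, and its applications. Part I," *Proceedings of the Indian Academy of Sciences, Section A*, vol. 44, pp. 247–262, 1956.

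[17] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd edition, Cambridge University Press, Cambridge, UK, 1952.
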